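# A short proof of the efficiency theorem for a bi-objective uncapacitated facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myung, Kim and Tcha studied uncapacitated facility location with two objectives, net profit and profitability. Their key theorem concerns maximizing profit after the fixed costs are multiplied by a parameter. If the parameter lies strictly between one and the largest profitability index, every optimal solution that meets the minimum profit requirement is efficient. We prove this theorem in full by dividing one inequality by the net profit. We also show that their second theorem, that the parametric problem yields every solution of the weighting method, is false as stated. We give a necessary and sufficient condition for its conclusion, which is met whenever some solution of maximum profitability satisfies the profit requirement.

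*Keywords:* Location; Bi-objective; Profitability; Weighting method

## 1. Introduction

A plan for locating facilities can be judged by the profit it earns or by the return on the money invested. Location models with a ratio objective have been studied by Barros et al. [1] and Brimberg et al. [2]. For a survey of location models with several objectives, see Fugaro and Sgalambro [5].

Myung, Kim and Tcha [9] combined profit and profitability in a bi-objective uncapacitated facility location problem (BUFLP). Their heuristic solves a single objective problem whose fixed costs are multiplied by a parameter $\theta$. This is the parametric problem of fractional programming (Dinkelbach [4]). Their key result, Theorem 3 of [9], applies when $\theta$ lies strictly between one and the largest profitability index. It says that every optimal solution meeting the minimum profit requirement is then efficient. Their proof, the only one known to us, treats three cases according to the investment of a dominating solution and appeals to a lemma on the optimal value function.

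Our proof needs neither cases nor lemmas. Dividing the optimality inequality by the net profit shows that the solution minimizes a positively weighted sum of the reciprocals of net profit and net rate of return. Efficiency follows at once.

The ingredients have a long history. Division by a positive linear form underlies the transformation of Charnes and Cooper [3]. That positive weights give efficient solutions is the principle of the weighting method [6,11]. Li [8] applies weights to powers of the objectives, and Helfrich et al. [7] use reciprocals to pass between maximization and minimization. Neussel and Stein [10] study transformations that preserve efficiency and weighted-sum optimality, which for minimization include the componentwise strictly increasing convex ones. Inequality (7) below is an instance of that principle. What we add is the observation that the parametric problem of [9] already acts as a weighting problem for the reciprocals. No result of these papers is assumed in our proofs.

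Section 2 recalls the model. In Section 3 we prove the key theorem and then turn to Theorem 4 of [9], which claims that every solution of the weighting method solves the parametric problem. That claim needs an additional hypothesis, and we prove it under one that is necessary and sufficient. Section 4 contains an illustration and a counterexample to the unrestricted claim, and Section 5 concludes.

## 2. Model formulation

We use the model of [9]. Let $I$ and $J$ be nonempty finite sets of sites and customers. Customer $j$ has demand $D_j$, the unit price is $p$, and supplying one unit from $i$ to $j$ costs $t_{ij}\ge 0$. Opening site $i$ costs $f_i>0$, and the net profit must be at least $\pi_o>0$. The variable $y_i$ indicates whether site $i$ is open, and $x_{ij}$ is the share of $D_j$ supplied from $i$. For $s=(x,y)$, the investment, the cash inflow and the net profit are

$$
IN(s)=\sum_{i\in I}f_iy_i,\qquad CI(s)=\sum_{i\in I}\sum_{j\in J}(p-t_{ij})D_jx_{ij},\qquad N(s)=CI(s)-IN(s).
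$$

The BUFLP is

$$
\begin{aligned}
\text{(BP)}\qquad \max\quad &[\,N(s),\ CI(s)/IN(s)\,]\\
\text{s.t.}\quad &N(s)\ge \pi_o, && &&(1)\\
&\textstyle\sum_{i\in I}x_{ij}\le 1, && j\in J, &&(2)\\
&x_{ij}\le y_i, && i\in I,\ j\in J, &&(3)\\
&x_{ij}\ge 0, && i\in I,\ j\in J, &&(4)\\
&y_i\in\{0,1\}, && i\in I. &&(5)
\end{aligned}
$$

Let $F$ be the set defined by (2)–(5), and let $X\subseteq F$ be the set defined by (1)–(5). Since $y=0$ forces $x=0$, both $N$ and $IN$ are positive on $X$. So is the net rate of return

$$
r(s)=\frac{N(s)}{IN(s)}=\frac{CI(s)}{IN(s)}-1.
$$

It differs from the profitability index $CI/IN$ by a constant, so we may take $N$ and $r$ as the objectives. For $s,s^*\in X$, we say that $s$ *dominates* $s^*$ if $N(s)\ge N(s^*)$ and $r(s)\ge r(s^*)$, with at least one inequality strict. A member of $X$ is *efficient* if no member of $X$ dominates it.

## 3. Generating efficient solutions

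The heuristic of [9] solves

$$
(P^\theta)\qquad z(\theta)=\max_{s\in F}g_\theta(s),
$$

where

$$
g_\theta(s)=CI(s)-\theta\,IN(s)=N(s)-(\theta-1)IN(s).
$$

Constraint (1) is absent, so this is an ordinary uncapacitated facility location problem. Let $\theta_p$ be the maximum of $CI/IN$ over the members of $F$ with $y\ne0$. Both maxima are attained, by compactness.

The following is the key result of [9], with its original hypotheses.

**Theorem 1** ([9, Theorem 3])**.** *Let $1<\theta<\theta_p$. Every optimal solution $s^*$ of $(P^\theta)$ that satisfies (1) is an efficient solution of (BP).*

**Proof.** We have $z(\theta)>0$, because a solution attaining $\theta_p$ has $g_\theta=(\theta_p-\theta)IN>0$. For $s\in X$, divide the inequality $N(s)\le z(\theta)+(\theta-1)IN(s)$ by $N(s)>0$ to get

$$
1\le \frac{z(\theta)}{N(s)}+\frac{\theta-1}{r(s)}, \tag{6}
$$

with equality at $s^*$. Both numerators are positive, so a solution dominating $s^*$ would make the right-hand side less than 1. □

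We next compare $(P^\theta)$ with the weighting method. Up to an additive constant, the weighting problem of [9] with weight $w>0$ is

$$
\text{(WP)}\qquad \max_{s\in X}\ N(s)+w\,r(s).
$$

Reversing the division that gave (6) converts a solution of (WP) into an explicit parameter value.

**Lemma 2.** *Let $s^*$ be optimal for (WP) with $w>0$. Put*

$$
N_*=N(s^*),\qquad r_*=r(s^*),\qquad V=N_*+wr_*,\qquad \theta_*=1+\frac{wr_*^2}{V}.
$$

*Then $1<\theta_*<\theta_p$, and $s^*$ maximizes $g_{\theta_*}$ over $X$.*

**Proof.** Since $0<wr_*<V$, we have $1<\theta_*<1+r_*\le\theta_p$. For $s\in X$, the inequality $a^2/b\ge 2a-b$ for $b>0$ and the optimality of $s^*$ give

$$
\frac{N_*^2}{N(s)}+\frac{wr_*^2}{r(s)}\ \ge\ 2V-\bigl(N(s)+w\,r(s)\bigr)\ \ge\ V, \tag{7}
$$

with equality throughout at $s^*$. Multiplying by $N(s)/V$ yields $g_{\theta_*}(s)\le N_*^2/V$, again with equality at $s^*$. □

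Theorem 4 of [9] asserts that $s^*$ maximizes $g_\theta$ over the larger set $F$ for some $1\le\theta\le\theta_p$. This can fail, as Section 4 shows. The argument in [9] compares $s^*$ with two consecutive solutions of the parametric problem, but the one with smaller net profit may violate (1), and is then infeasible for (WP). Lemma 2 shows that the assertion becomes true if (1) is added to $(P^\theta)$. For $(P^\theta)$ as it stands, the correct statement is as follows.

**Theorem 3.** *Let $s^*$ be optimal for (WP) with $w>0$. The following are equivalent.*

(i) *The solution $s^*$ is optimal for $(P^\theta)$ for some $1\le\theta\le\theta_p$.*

(ii) *For some $1\le\tau\le\theta_p$, the problem $(P^\tau)$ has an optimal solution $q$ with $\pi_o\le N(q)\le N(s^*)$.*

*Both hold if some solution attaining $\theta_p$ satisfies (1).*

**Proof.** If (i) holds, take $q=s^*$. Conversely, assume (ii). Then $q\in X$, so Lemma 2 gives $g_{\theta_*}(q)\le g_{\theta_*}(s^*)$. Note that $g_1=N$. Since $g_\theta$ is affine in $\theta$, an inequality between the values of two solutions that holds at two parameters also holds between them.

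*Case 1: $\tau\le\theta_*$.* The inequality $g_\theta(q)\le g_\theta(s^*)$ holds at $1$ and at $\theta_*$, hence at $\tau$. Thus $s^*$ is optimal for $(P^\tau)$.

*Case 2: $\tau>\theta_*$.* Let $s\in F\setminus X$. The inequality $g_\theta(s)\le g_\theta(q)$ holds at $1$, because $N(s)<\pi_o$, and at $\tau$, by the optimality of $q$. Hence $g_{\theta_*}(s)\le g_{\theta_*}(q)\le g_{\theta_*}(s^*)$. Lemma 2 covers the members of $X$, so $s^*$ is optimal for $(P^{\theta_*})$.

Finally, suppose that $q\in X$ attains $\theta_p$. It is optimal for $(P^{\theta_p})$, since $g_{\theta_p}\le0$ on $F$ with equality at $q$. Also $r(q)\ge r(s^*)$, so the optimality of $s^*$ for (WP) forces $N(q)\le N(s^*)$. This is (ii). □

Thus a solution of the weighting method fails to be a parametric optimum exactly when its net profit is below that of every parametric optimum, with $1\le\theta\le\theta_p$, that satisfies (1).

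## 4. Illustrative examples

(i) We first illustrate (6) on the example of [9]. There are three sites and three customers, with $(p-t_{ij})D_j=30$ for $i=j$ and $0$ otherwise. The fixed costs are $20$, $25$ and $27$, and $\pi_o=1$. Here $\theta_p=3/2$. At $\theta=7/6$ it is optimal to open sites 1 and 2, and $z(\theta)=15/2$. Table 1 lists three solutions, in each of which every open site fully serves its own customer.

**Table 1.** Inequality (6) at $\theta=7/6$

| Open sites | $N$ | $r$ | Right-hand side of (6) |
|---|---|---|---|
| $\{1\}$ | 10 | 1/2 | 13/12 |
| $\{1,2\}$ | 15 | 1/3 | 1 |
| $\{1,2,3\}$ | 18 | 1/4 | 13/12 |

The second solution minimizes a weighted sum of reciprocals and is efficient. It is not optimal for (WP) with any $w>0$, because

$$
\tfrac38\left(10,\tfrac12\right)+\tfrac58\left(18,\tfrac14\right)=\left(15,\tfrac{11}{32}\right)\qquad\text{and}\qquad\tfrac{11}{32}>\tfrac13.
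$$

Hence Theorem 1 could not be proved by weighting the original objectives.

(ii) We now give a counterexample to Theorem 4 of [9]. Take one customer with $D_1=1$, let $p=11$ and $\pi_o=4$, and use the three sites of Table 2. Let $s_i$ open only site $i$ and serve the whole demand.

**Table 2.** Data for the counterexample

| $i$ | $t_{i1}$ | $f_i$ | $CI(s_i)$ | $N(s_i)$ | $r(s_i)$ |
|---|---|---|---|---|---|
| 1 | 7 | 1 | 4 | 3 | 3 |
| 2 | 5 | 2 | 6 | 4 | 2 |
| 3 | 0 | 4 | 11 | 7 | 7/4 |

Let $w=16$. A solution that opens site 3 has $CI\le11$ and $IN\ge4$, so $N+wr\le7+28=35$. A solution that opens site 1 but not site 3 has $N\le3$ and violates (1). The only remaining member of $X$ is $s_2$, for which $N+wr=36$. So $s_2$ is the unique optimal solution of (WP). However, for every $\theta$,

$$
g_\theta(s_2)=6-2\theta<\tfrac{19}{3}-2\theta=\tfrac23\,g_\theta(s_1)+\tfrac13\,g_\theta(s_3).
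$$

Since $s_1,s_3\in F$, the solution $s_2$ is not optimal for any $(P^\theta)$.

## 5. Conclusion

The efficiency theorem of Myung, Kim and Tcha follows, under its original hypotheses, from a single division by the net profit. Reversing that division leads to a corrected comparison with the weighting method. The parametric problem can miss weighted-sum optima because it ignores the profit requirement, but it misses none when a solution of maximum profitability meets that requirement.

The proof of Theorem 1 uses only $\theta>1$, $z(\theta)>0$ and the positivity of net profit and investment on $X$. It therefore applies unchanged to capacitated and other location models with these properties.
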